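\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\g}{\mathbf g}
\newcommand{\av}[1]{\langle #1\rangle_\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\drift}{drift}

\begin{document}
\title[White-noise injection and suction]{A white-noise limit of injection and suction for 2D-Navier-Stokes equations with Navier slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stochastic Navier-Stokes equations in a smooth bounded planar domain, with non-homogeneous Navier-slip boundary conditions. The normal velocity and the tangential stress are smooth profiles $a$ and $b$ multiplied by one random signal, a rescaled finite-state Markov chain that converges to white noise. For $H^1$ initial data and a Lipschitz interior noise with linear growth in $H^1$, we prove a dichotomy. Suppose that, wherever $a\neq0$, the profile $b$ equals the Navier stress of the potential flow with normal velocity $a$. Then, for every viscosity, the states converge in law to the unique global solution of an equation whose transport noise crosses the boundary. Otherwise, the time-integrated kinetic energy tends to infinity in probability, even after the potential flow is subtracted.
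\end{abstract}

\maketitle

\section{Introduction}

This article concerns a viscous incompressible fluid in a bounded domain $\OO\subset\mathbb R^2$ with boundary $\Gamma\in C^\infty$. The fluid is injected and sucked through $\Gamma$ by a device with fast random fluctuations, and it obeys the system
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
dy=(\nu\Delta y-(y\cdot\nabla)y-\nabla\pi)\,dt+G(t,\PP y)\,dW_t,\quad \operatorname{div}y=0&\text{in }(0,T)\times\OO,\\[1mm]
y\cdot n=\eta_N(t)\,a,\qquad [2D(y)n+\alpha y]\cdot\tau=\eta_N(t)\,b&\text{on }(0,T)\times\Gamma,\\[1mm]
\PP y(0)=u_0&\text{in }\OO .
\end{array}\right.
\end{equation}
The unknowns are the velocity $y=y_N$ and the pressure $\pi$. The constants $\nu,\alpha>0$ are the viscosity and the friction, $D(y)$ is the symmetric part of $\nabla y$, and $(n,\tau)$ is the positively oriented frame formed by the outer normal and the tangent. The operator $\PP$ is the Leray projection and $W$ is a Wiener process. The device has profiles
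\begin{equation}\label{ab}
a,b\in C^\infty(\Gamma),\qquad \int_\Gamma a=0,
\end{equation}
and it is driven by a scalar random signal $\eta_N$.

Chemetov and Cipriano \cite{CC} solved a system of this type with random boundary data, together with a tracking problem for it. In their work the interior force is white in time. The boundary data, however, must have a time derivative, and the energy estimate carries a weight that is exponentially small in their squared norm. We ask whether the uncertainty of the device can be white as well. To this end we take for $\eta_N$ a finite-state Markov signal with amplitude of order $N$ and correlation time of order $N^{-2}$, which converges to a white noise $\dot\beta$.

Let $\sigma=\nabla h$, where $\Delta h=0$ in $\OO$ and $\partial_nh=a$ on $\Gamma$. Incompressibility gives
\begin{equation}\label{split}
y_N=u_N+\eta_N\sigma,\qquad u_N=\PP y_N,
\end{equation}
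and the potential flow $\eta_N\sigma$ converges as a distribution. Our problem is therefore
\[
(\mathcal W)\quad\left\{\begin{array}{l}
\text{find all pairs $(a,b)$ for which $u_N$ converges in law in $L_2((0,T)\times\OO)$,}\\
\text{and identify the limit.}
\end{array}\right.
\]
The answer depends on the function
\begin{equation}\label{g}
g=b-[2D(\sigma)n+\alpha\sigma]\cdot\tau .
\end{equation}
For $u_0\in H^1$ and $G$ as in \eqref{G} below, Theorem \ref{main} shows that $u_N$ converges if and only if
\[
a\,g\equiv0\quad\text{on }\Gamma .
\]
In that case the limit solves the Navier-Stokes equations with the Stratonovich noise $-[(\sigma\cdot\nabla)u+(u\cdot\nabla)\sigma]\circ d\beta$ in $\OO$ and the stress $g\dot\beta$ on $\Gamma$. No smallness is assumed, and the limit does not depend on the chain. If $ag\not\equiv0$, then $\int_0^t\|u_N\|_{L_2}^2\,ds\to\infty$ in probability for every $t>0$. Thus, on the permeable part of the wall, the normal profile dictates the tangential one. In a disc, for instance, pure injection and suction ($b=0$, $a\not\equiv0$) always diverges.

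The mechanism is simple. The vorticity on the wall contains the term $g\eta_N$, and fluid enters only when $a\eta_N<0$. The entering fluid therefore carries vorticity of order $N$ with a fixed sign.

Boundary white noise goes back to Da Prato and Zabczyk \cite{DZ}. The closest result for fluids is due to Agresti and Luongo \cite{AL}, who proved global well-posedness in a channel with white noise in the shear stress of an impermeable wall. Tangential Dirichlet noise with Hurst index larger than $3/4$ is treated in \cite{ABL}. The works on the control of stochastic flows through permeable walls \cite{CC,CC2,PNU} use a flux with one time derivative. We know of no earlier result on \eqref{NS} with a flux that becomes white in time.

The paper is arranged in the following way. Section \ref{s2} fixes the spaces and the signal. In Section \ref{s3} we study the state equation and formulate the limit equation. Section \ref{s4} constructs a boundary layer corrector and derives estimates uniform in $N$. Problem $(\mathcal W)$ is solved in Section \ref{s5}.

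\section{General setting}\label{s2}

Let $H$ and $V$ be the spaces of divergence-free fields tangent to $\Gamma$ that belong to $L_2(\OO)$ and $H^1(\OO)$, respectively. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and the norm of $L_2(\OO)$, $\|\cdot\|_4$ for the norm of $L_4(\OO)$, and $\langle\cdot,\cdot\rangle$ for the duality between $V'$ and $V$. The projection $\PP$ onto $H$ is bounded from $H^1$ to $V$.

Put $x^\perp=(-x_2,x_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, $\curl v=\nabla^\perp\cdot v$ and $v_\tau=v\cdot\tau$. The curvature $\kappa$ is defined by $\partial_\tau n=\kappa\tau$, and $\gamma=2\kappa-\alpha$. The product on $V$ is
\begin{equation}\label{V}
(v,\varphi)_V=2(Dv,D\varphi)+\alpha\int_\Gamma v\cdot\varphi=(\curl v,\curl\varphi)-\int_\Gamma\gamma v_\tau\varphi_\tau ,
\end{equation}
and its norm is equivalent to that of $H^1$. It defines the Stokes operator $A:V\to V'$. By elliptic regularity \cite{AACG}, the domain of $A$ in $H$ is
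\[
V_2=\{v\in V\cap H^2:\ \curl v=\gamma v_\tau\text{ on }\Gamma\},
\]
and on $V_2$ we have $Av=-\PP\nabla^\perp\curl v$ and $\|v\|_{H^2}\leqslant C\|Av\|$. The inequalities
\begin{equation}\label{int}
\|F\|_4^2+\|F\|_{L_2(\Gamma)}^2\leqslant C\|F\|\,\|F\|_{H^1},\qquad \|v\|_V^2\leqslant\|v\|\,\|Av\|
\end{equation}
will often be used without mention. Constants $C$ never depend on $N\in\mathbb N$.

For $u\in H\cap L_4$ we set $\langle B(u),\varphi\rangle=-((u\cdot\nabla)\varphi,u)$. If $u\in V\cap W^1_4$, then $B(u)=\PP(u^\perp\curl u)$. We also fix $\delta\in C^\infty(\overline\OO)$, positive in $\OO$ and equal to the distance to $\Gamma$ in a collar of width $2\delta_0$.

The Wiener process $W$ takes values in $\mathbb R^m$. The initial datum is deterministic, $G:[0,T]\times H\to H^m$ is measurable, and
\begin{equation}\label{G}
u_0\in V,\qquad \|G(t,u)-G(t,\tilde u)\|\leqslant C\|u-\tilde u\|,\qquad \|G(t,v)\|_V\leqslant C(1+\|v\|_V)
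\end{equation}
for $u,\tilde u\in H$ and $v\in V$. If a real process $\Phi$ is the sum of $\int_0^tF\,ds$ and a local martingale, we write $\drift\Phi=F$. Drifts of squared norms are computed by the variational It\^o formula \cite[Theorem 4.2.5]{LR}, applied between the jumps of the signal.

Let $X$ be an irreducible continuous-time Markov chain on a finite set $I$, independent of $W$, with generator $Q$ and invariant law $\mu$. For a family $F=(F_i)_{i\in I}$ we write $\av F=\sum_i\mu_iF_i$, and $F_X$ for the process $F_{X(N^2t)}$. Products of families are taken componentwise. Fix $\xi\in\mathbb R^I\setminus\{0\}$ with $\av\xi=0$, and let $Q\rho=-\xi$. Since $\av{\xi\rho}=-\av{\rho Q\rho}>0$, we may scale $\xi$ so that
\[
\av{\xi\rho}=\tfrac12,\qquad\text{that is,}\qquad\av q=1\quad\text{for }q_i=\sum_jQ_{ij}(\rho_j-\rho_i)^2 .
\]
The signal and its primitive are
\begin{equation}\label{eta}
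\eta_N=N\xi_X,\qquad\beta_N(t)=\int_0^t\eta_N\,ds=M_N(t)-N^{-1}(\rho_X(t)-\rho_X(0)).
\end{equation}
Here $M_N$ is a martingale with jumps $N^{-1}(\rho_j-\rho_i)$ and predictable bracket $\int_0^tq_X\,ds$. The simplest example is a valve that switches between $\xi=1$ and $\xi=-1$ at unit rate.

Let $\mathcal C$ be the closure in $C^{2/5}([0,T])$ of the smooth functions vanishing at $0$.

\begin{lemma}\label{signal}
\textup{(i)} If $F\in\mathbb R^I$ and the processes $\psi_N$ are tight in $C([0,T])$, then $\int_0^t(F_X-\av F)\psi_N\,ds\to0$ in probability, uniformly in $t$.

\textup{(ii)} $\beta_N$ converges in law in $\mathcal C$ to a standard Brownian motion $\beta$.

\textup{(iii)} If $\mathcal Y$ is a Banach space and $k\in L_1(0,T;\mathcal Y)$, then $N^{-1}\sup_t\|k*\eta_N(t)\|_{\mathcal Y}$ is bounded by a constant and tends to $0$ in probability.
\end{lemma}

\begin{proof}
For $\psi_N=1$, assertion (i) follows from the decomposition \eqref{eta}, with $F-\av F$ in place of $\xi$, and Doob's inequality. The general case follows by approximating $\psi_N$ by step functions.

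In particular the bracket of $M_N$ tends to $t$, so the martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives convergence to $\beta$. Moreover, $\mathbb E|\beta_N(t)-\beta_N(s)|^p\leqslant C_p|t-s|^{p/2}$ for all $p\geqslant2$. This follows from $|\eta_N|\leqslant CN$ if $|t-s|\leqslant N^{-2}$, and from the Burkholder-Rosenthal inequality otherwise. Kolmogorov's criterion now gives (ii).

For $k\in C^1([0,T];\mathcal Y)$, assertion (iii) follows by integration by parts. It extends to $k\in L_1$ by density, because $|\eta_N|\leqslant CN$.
\end{proof}

\section{State equation}\label{s3}

As in \cite{CC}, we understand \eqref{NS} in the weak form
\[
d(y,\varphi)=\Big[-\nu(y,\varphi)_V+\nu\eta_N\int_\Gamma b\varphi_\tau-((y\cdot\nabla)y,\varphi)\Big]dt+(G,\varphi)\,dW,\qquad\varphi\in V,
\]
where $(y,\varphi)_V$ is the first expression in \eqref{V}. We insert \eqref{split}. The fields $\sigma$ and $(\sigma\cdot\nabla)\sigma$ are gradients and $\Delta\sigma=0$. Hence no derivative of $\eta_N$ appears, and the system becomes
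\begin{equation}\label{u}
du=[-\nu Au-B(u)+\eta_N(Lu+\nu\g)]\,dt+G(t,u)\,dW,\qquad u(0)=u_0,
\end{equation}
where $\langle\g,\varphi\rangle=\int_\Gamma g\varphi_\tau$ and, for any field $v\in H^1$,
\[
Lv=-\PP[(\sigma\cdot\nabla)v+(v\cdot\nabla)\sigma]=-\PP(\sigma^\perp\curl v).
\]
From now on, given $v,\varphi\in V$, we write
\[
\omega=\curl v,\qquad\phi=\sigma^\perp\cdot\varphi .
\]
Then $\phi=a\varphi_\tau$ on $\Gamma$, $(Lv,\varphi)=-(\omega,\phi)$ and $\curl Lv=-\sigma\cdot\nabla\omega$. Integration by parts shows that $L^2v=\Lambda v$ for $v\in V_2$, where $\Lambda:V\to V'$ is the bounded operator
\[
\langle\Lambda v,\varphi\rangle=-(\omega,\sigma\cdot\nabla\phi)+\int_\Gamma\gamma a^2v_\tau\varphi_\tau .
\]

Since $\sigma$ crosses $\Gamma$, the form $(Lv,v)$ contains the term $-\frac12\int_\Gamma av_\tau^2$, which the energy does not control. Nevertheless, the first inequality below shows that the It\^o terms cost only an arbitrarily small part of the dissipation.

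\begin{lemma}\label{ops}
For $v,\varphi\in V$ we have
\begin{equation}\label{coer}
\langle\Lambda v,v\rangle+\|Lv\|^2\leqslant C\|v\|\,\|v\|_V,\qquad|(Lv,\varphi)|\leqslant C\|v\|^{1/2}\|v\|_V^{1/2}\|\varphi\|_V .
\end{equation}
For $v\in V_2$ we have
\begin{equation}\label{ens}
|(Lv,Av)|\leqslant C\|v\|_V^2,\qquad|(B(v),Av)|\leqslant C\|v\|\,\|v\|_V\|Av\| .
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{coer} we may take $v$ smooth. Put $J=\nabla^\perp(\sigma^\perp\cdot v)=(\sigma\cdot\nabla)v-(v\cdot\nabla)\sigma$. Then
\[
\omega\sigma^\perp=J+2(v\cdot\nabla)\sigma-\nabla(\sigma\cdot v).
\]
Up to terms bounded by $C\|v\|\|v\|_V$, it follows that $\|Lv\|^2\leqslant\|J\|^2$ and $\langle\Lambda v,v\rangle=-\|J\|^2+(\nabla(\sigma\cdot v),J)$. The last product is such a term too, because
\[
(\nabla(\sigma\cdot v),J)=-\int_\Gamma\sigma_\tau v_\tau\,\partial_\tau(av_\tau)=\frac12\int_\Gamma(a\,\partial_\tau\sigma_\tau-\sigma_\tau\partial_\tau a)\,v_\tau^2 .
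\]
The second inequality in \eqref{coer} follows from $(\omega,\phi)=-(v,\nabla^\perp\phi)+\int_\Gamma v_\tau\phi$.

Now let $v\in V_2$, and let $F$ be the scalar product of $v$ with a fixed smooth extension of $\gamma\tau$. Then $\omega-F\in H^1_0$, so $\nabla^\perp(\omega-F)\in H$. For $c=\sigma$ or $c=v$ we obtain
\[
(\PP(\omega c^\perp),Av)=(c\cdot\nabla F,\omega-F)-(\PP(\omega c^\perp),\nabla^\perp F).
\]
The right-hand side is bounded by $C\|v\|_V\|(|\omega|+|v|)c\|$. Since $\|v\|_{W^1_4}\|v\|_4\leqslant C\|v\|\|Av\|$, this gives \eqref{ens}.
\end{proof}

Following \cite{DD,AL}, we remove the term $\g$ by solving a Stokes problem. Its kernel is $z(t)=\nu e^{-\nu tA}\g$. Here we must also apply $L$ twice to the solution, and the condition $ag\equiv0$ makes this possible.

Let $\Sigma$ be the union of the inner normal segments of length $\delta_0$ starting on $\operatorname{supp}g$. Put $\varrho=\delta$ on $\Sigma$ and $\varrho=1$ elsewhere. Let $\mathcal Z$ be the completion of $V\cap H^2$ in the norm
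\[
[v]=\|v\|_4+\|v\cdot\nabla\delta\|_{H^1}+\|Lv\|+\|\varrho\curl Lv\| .
\]
If $ag\equiv0$, then $a$ and the trace of $\phi$ vanish on $\operatorname{supp}g$. Hardy's inequality on the normal segments then gives
\begin{equation}\label{hardy}
\|\phi/\varrho\|\leqslant C\|\varphi\|_V .
\end{equation}
Since $(L^2v,\varphi)=-(\curl Lv,\phi)$, the identity, $L$ and $L^2$ extend in this case to bounded operators from $\mathcal Z$ to $H\cap L_4$, $H$ and $V'$, respectively.

\begin{lemma}\label{stokes}
For $0<t\leqslant T$ and $j=0,1$ we have
\[
\|z^{(j)}(t)\|_4\leqslant Ct^{-3/8-j},\qquad\|z(t)\|_{W^1_4}\leqslant Ct^{-7/8}.
\]
If $ag\equiv0$, then also
\[
[z^{(j)}(t)]\leqslant Ct^{-3/8-j},\qquad\|Lz(t)\|_V+\|Lz'(t)\|_{V'}\leqslant Ct^{-3/4}.
\]
In this case $Lz(t)\to\nu L\g$ in $V'$ as $t\to0$, where $L\g\in V'$ is given on smooth fields by $\langle L\g,\varphi\rangle=\int_\Gamma g\,\partial_n\phi$.
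\end{lemma}

\begin{proof}
\textit{Step 1. Expansion of the resolvent.} Let $\lambda=k^2$, with $|k|\geqslant1$ and $|\arg k|\leqslant3\pi/8$. The field $z_\lambda=(\lambda+A)^{-1}\g$ is the solution in $V\cap H^2$ of
\[
\PP(\lambda-\Delta)z_\lambda=0,\qquad\mathcal Nz_\lambda:=\curl z_\lambda-\gamma z_\lambda\cdot\tau=g\quad\text{on }\Gamma .
\]
Put $\mathcal Tc=2\nabla\delta\cdot\nabla c+c\Delta\delta$. Extend $g$ and $\gamma$ constantly along the normals, and take a cut-off $\chi$ equal to $1$ near $\Gamma$ and supported in the collar of width $\delta_0$. Define
\[
c=\chi g\,(1-\tfrac12\delta\Delta\delta+k^{-1}\gamma),\qquad l=k^{-2}\nabla^\perp(ce^{-k\delta}).
\]
Both are supported in $\Sigma$. We have
\[
\curl l=(c-k^{-1}\mathcal Tc+k^{-2}\Delta c)e^{-k\delta},\qquad(\lambda-\Delta)l=\nabla^\perp[(k^{-1}\mathcal Tc-k^{-2}\Delta c)e^{-k\delta}].
\]
The part of $\mathcal Tc$ that is independent of $k$ vanishes on $\Gamma$. Hence $\|(\lambda-\Delta)l\|\leqslant C|k|^{-3/2}$.

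Let $p$ be harmonic with $\partial_np=\partial_\tau c$, so that $l+k^{-2}\nabla p\in V$. On $\Gamma$ we have $\curl l=g+k^{-1}\gamma g+O(k^{-2})$ and $l_\tau=k^{-1}g+O(k^{-2})$. Therefore $\mathcal N(l+k^{-2}\nabla p)=g+k^{-2}\tilde c$, where $\tilde c$ has an extension to $\overline\OO$ whose derivatives are all bounded uniformly in $k$. The field $\tilde l=\frac12k^{-2}\nabla^\perp(\tilde c\,\delta^2e^{-k\delta})\in V$ satisfies
\[
\mathcal N\tilde l=k^{-2}\tilde c,\qquad|k|^2\|\tilde l\|+\|\tilde l\|_{H^2}\leqslant C|k|^{-3/2}.
\]
Thus $z_\lambda-l-k^{-2}\nabla p+\tilde l$ belongs to $V_2$, and the resolvent estimate for $A$ gives
\begin{equation}\label{par}
z_\lambda=l+k^{-2}\nabla p+r,\qquad|k|^2\|r\|+|k|\,\|r\|_V+\|r\|_{H^2}\leqslant C|k|^{-3/2}.
\end{equation}
From this and $l\cdot\nabla\delta=k^{-2}e^{-k\delta}\nabla^\perp c\cdot\nabla\delta$ we read off
\[
\|z_\lambda\|_4+\|z_\lambda\cdot\nabla\delta\|_{H^1}\leqslant C|k|^{-5/4},\qquad\|z_\lambda\|_{W^1_4}\leqslant C|k|^{-1/4}.
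\]

\textit{Step 2. The case $ag\equiv0$.} On $\Sigma$ the function $\sigma\cdot\nabla\delta$ is now $\delta$ times a smooth function. Hence $|\sigma\cdot\nabla\curl l|\leqslant C(1+|k|\delta)|e^{-k\delta}|\mathbf 1_\Sigma$ and
\[
(\sigma\cdot\nabla)l+(l\cdot\nabla)\sigma=k^{-1}(c_1+k\delta c_2)e^{-k\delta}+O\big(|k|^{-2}(1+|k|\delta)|e^{-k\delta}|\big),
\]
with smooth fields $c_1,c_2$ supported in the collar and independent of $k$. Since $Lz_\lambda=Ll+Lr$, we get
\[
\|Lz_\lambda\|+\|\varrho\curl Lz_\lambda\|\leqslant C|k|^{-3/2},\qquad\|Lz_\lambda\|_V\leqslant C|k|^{-1/2},
\]
where the last bound uses \eqref{V}. One integration by parts along the normals gives
\[
\lambda(Lz_\lambda,\varphi)=-\int_\Gamma(c_1+c_2)\cdot\varphi+O(|k|^{-1/2}\|\varphi\|_V).
\]
The first term defines $L\g\in V'$, and $\|Lz_\lambda-\lambda^{-1}L\g\|_{V'}\leqslant C|k|^{-5/2}$. For smooth $\varphi$ we have $\phi=-\delta\,\partial_n\phi+O(\delta^2)$ on $\Sigma$. Thus $\langle L\g,\varphi\rangle=-\lim\lambda(\curl l,\phi)=\int_\Gamma g\,\partial_n\phi$.

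\textit{Step 3. Inversion.} We write $z(t)=\frac\nu{2\pi i}\int e^{\nu t\lambda}z_\lambda\,d\lambda$, over the contour formed by the arc $|\lambda|=T/t$ and the rays $\arg\lambda=\pm3\pi/4$. A bound $|k|^{-2s}$ for the transform yields the bound $t^{s-1-j}$ for the $j$-th time derivative. All the assertions follow.
\end{proof}

Let $Z_N=z*\eta_N$, so that $Z_N'+\nu AZ_N=\nu\eta_N\g$. Integration by parts gives $Z_N=\mathcal S\beta_N$, where
\[
\mathcal S\beta(t)=z(t)\beta(t)-\int_0^tz'(t-s)(\beta(t)-\beta(s))\,ds .
\]
Since $2/5>3/8$, the map $\mathcal S$ is bounded from $\mathcal C$ to $C([0,T];L_4)$, and to $C([0,T];\mathcal Z)$ if $ag\equiv0$. Hence $Z_N$ converges in law in these spaces. By Lemma \ref{signal}(iii), $\|Z_N\|_{W^1_4}\leqslant CN$. By the same lemma there are numbers $\eps=\eps_N\in[N^{-1},1]$, with $\eps_N\to0$, such that
\begin{equation}\label{eps}
\|Z_N(t)\|_{W^1_4}<\eps N\qquad\text{and, if }ag\equiv0,\qquad\|LZ_N(t)\|_V<\eps N
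\end{equation}
for all $t\leqslant T$, with probability tending to $1$.

We now write $u_N=v_N+Z_N$ and $f_N=LZ_N$, and we usually drop the index $N$. Equation \eqref{u} becomes
\begin{equation}\label{v}
dv=[-\nu Av-B(u)+\eta_N(Lv+f)]\,dt+G(t,u)\,dW,\qquad v(0)=u_0 .
\end{equation}

\begin{lemma}\label{fixed}
For each $N$, equation \eqref{v} has a unique adapted solution with paths in $C([0,T];V)\cap L_2(0,T;V_2)$. It satisfies
\begin{equation}\label{crude}
\drift\|v\|_V^2\leqslant-\nu\|Av\|^2+C(1+\|v\|^2)\big(\|v\|_V^2+N^2+N^2\|Z\|_{W^1_4}^2\big).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives
\begin{equation}\label{itoV}
\drift\|v\|_V^2=-2\nu\|Av\|^2+2\eta_N(Lv+f,Av)-2(B(u),Av)+\|G\|_V^2 .
\end{equation}
We have $\|f\|\leqslant C\|Z\|_{W^1_4}\leqslant CN$ and
\begin{equation}\label{BB}
\|B(u)-B(v)\|\leqslant C\|Z\|_{W^1_4}(\|v\|_V+\|Z\|_4).
\end{equation}
Together with \eqref{ens}, \eqref{int} and Young's inequality, this yields \eqref{crude}.

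For fixed $N$ the coefficients $\eta_N$ and $Z$ are bounded. The usual Galerkin scheme in the eigenbasis of $A$ therefore converges to the unique solution in $C([0,T];H)\cap L_2(0,T;V)$, as in \cite{CC} or \cite[Chapter 5]{LR}. The approximations satisfy \eqref{crude} as well, so they are bounded in probability in $L_\infty(0,T;V)\cap L_2(0,T;V_2)$. The solution inherits this regularity, and its continuity in $V$ follows from \cite[Theorem 4.2.5]{LR}.
\end{proof}

When $ag\equiv0$, the limit equation will be
\begin{equation}\label{lim}
du=[-\nu Au-B(u)]\,dt+(Lu+\nu\g)\circ d\beta+G(t,u)\,dW,\qquad u(0)=u_0 .
\end{equation}
We define its solutions through the It\^o form.

\begin{definition}\label{def}
Let $ag\equiv0$, let $(\beta,W)$ be a standard Wiener process in $\mathbb R^{1+m}$, and put $Z=\mathcal S\beta$. A process $u=v+Z$ is a solution of \eqref{lim} if $v$ is adapted, has paths in $C([0,T];H)\cap L_2(0,T;V)$, starts at $u_0$, and satisfies in $V'$
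\begin{equation}\label{ito}
dv=\big[-\nu Av-B(u)+\tfrac12(\Lambda v+L^2Z+\nu L\g)\big]dt+(Lv+LZ)\,d\beta+G(t,u)\,dW .
\end{equation}
\end{definition}

\begin{lemma}\label{uniq}
Solutions of \eqref{lim} are pathwise unique.
\end{lemma}

\begin{proof}
Let $\hat v=v_1-v_2$. Then $|\langle B(u_1)-B(u_2),\hat v\rangle|\leqslant C\|\hat v\|_4\|\hat v\|_V\|u_1\|_4$. By \eqref{coer} and \eqref{G},
\[
\drift\|\hat v\|^2\leqslant C(1+\|u_1\|_4^4)\|\hat v\|^2 .
\]
Hence $\|\hat v\|^2\exp(-C\int_0^t(1+\|u_1\|_4^4)\,ds)$ is a nonnegative local supermartingale starting at $0$. It therefore vanishes.
\end{proof}

\section{Boundary layer and uniform estimates}\label{s4}

We use the perturbed test function method of Papanicolaou, Stroock and Varadhan \cite{PSV}. The usual corrected unknown $v+N^{-1}\rho_XLv$ ignores the boundary condition. We modify it in a layer of width $N^{-1}$ by means of a half-line problem, in the spirit of \cite{BLP}. In the next lemma a prime denotes $\partial_\zeta$.

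\begin{lemma}\label{milne}
There is a smooth function $\Theta(\zeta,s)\in\mathbb R^I$, defined for $\zeta\geqslant0$ and $s\in\mathbb R$, such that
\begin{equation}\label{ode}
\nu\Theta''-s\xi\Theta'+Q\Theta=\xi,\qquad\Theta(0,s)=0 .
\end{equation}
For some smooth scalar function $c(s)$, the difference $\Theta-(c(s)-\rho)$ and all its derivatives decay exponentially in $\zeta$, locally uniformly in $s$. Moreover,
\begin{equation}\label{flux}
\nu\av{\Theta'(0,s)}=\frac s2,\qquad\text{and}\qquad\mathfrak m(s):=-\nu\av{\xi\Theta'(0,s)}>0\quad\text{if }s\neq0 .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1. Existence.} We seek a solution $\psi=\Theta+\rho$ of the homogeneous equation with $\psi(0)=\rho$. Consider the matrix $\nu\lambda^2-s\lambda\xi+Q$. For imaginary $\lambda\ne0$ its real part in $L_2(\mu)$ is negative, so it is invertible. Near $\lambda=0$, the simple eigenvalue $0$ of $Q$ perturbs to $(\nu+s^2/2)\lambda^2+O(\lambda^3)$. Thus, for every $s$, the only root of the determinant on the imaginary axis is a double root at $0$.

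The determinant has degree $2|I|$, and it is even when $s=0$. It therefore always has $|I|-1$ roots with negative real part. The exponentially decaying solutions and the scalar constants form a space of dimension $|I|$, which depends smoothly on $s$ through a Riesz projection. If $\psi$ lies in this space and $\psi(0)=0$, then
\[
\int_0^\infty\av{\nu\psi'^2-\psi Q\psi}\,d\zeta=\Big[\nu\av{\psi\psi'}-\frac s2\av{\xi\psi^2}\Big]_0^\infty=0,
\]
so $\psi=0$. Hence $\psi\mapsto\psi(0)$ is a bijection onto $\mathbb R^I$, and we obtain $\Theta$. Averaging \eqref{ode} and integrating in $\zeta$ gives the first identity in \eqref{flux}.

\textit{Step 2. The sign.} A nonnegative solution $\psi$ of the homogeneous equation satisfies $\nu\psi_i''-s\xi_i\psi_i'+Q_{ii}\psi_i\leqslant0$. So each component is either identically zero or positive for $\zeta>0$. Applying this to $\psi-\min\psi$, we see that any solution with $\psi(0)\geqslant0$ and $\liminf_{\zeta\to\infty}\psi\geqslant0$ is nonnegative.

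We use this principle first for the solution $\Psi=\zeta+s\Theta$, and then for $\Psi(\cdot+\zeta_0)-\Psi$ with $\zeta_0>0$. It shows that the solution $p=\Psi'$ is nonnegative. Also $p\to1$ at infinity, and $\nu p'(0)=s\xi p(0)$. By Hopf's lemma, $p>0$ on $[0,\infty)$. Multiplying the equation for $p$ by $\log p$, averaging and integrating, we find
\[
\frac{s^2}\nu\,\mathfrak m(s)=-s\av{\xi p(0)}=\int_0^\infty\av{\nu p'^2/p-(\log p)\,Qp}\,d\zeta .
\]
By convexity, $\av{(\log p)Qp}\leqslant\av{Q(p\log p-p)}=0$. Since $p'(0)\neq0$ for $s\neq0$, the integral is positive.
\end{proof}

Put $\tilde a=-\sigma\cdot\nabla\delta$, which equals $a$ on $\Gamma$, and define
\[
\theta(x)=\Theta(N\delta(x),\tilde a(x)),\qquad\theta^\infty=c(\tilde a)-\rho,\qquad e_N=e^{-c_0N\delta}+N^{-1},
\]
with $c_0>0$ small. On $\Gamma$ we have $\theta=0$ and $\partial_n\theta=-N\Theta'(0,a)$. In $\OO$ we have $|\theta-\theta^\infty|+N^{-1}|\nabla\theta|\leqslant Ce_N$. By \eqref{ode}, the terms of order $N$ cancel in the identity
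\begin{equation}\label{cancel}
N(Q\theta-\xi)+\nu N^{-1}\Delta\theta+\xi\,\sigma\cdot\nabla\theta=\xi\,\sigma\cdot\nabla\theta^\infty+O(e_N).
\end{equation}
Define $K_i:H\to V'$ and $\Lambda_i:V\to V'$ by
\begin{align*}
\langle K_iv,\varphi\rangle&=-(v,\nabla^\perp(\theta_i\phi)),\\
\langle\Lambda_iv,\varphi\rangle&=\xi_i(\omega,\sigma\cdot\nabla(\theta_i^\infty\phi))+\nu\int_\Gamma\gamma v_\tau\phi\,\Theta_i'(0,a).
\end{align*}
For $v\in V$ we have $K_iv=\PP(\theta_i\omega\sigma^\perp)$. The operators $\Lambda_i$ do not depend on $N$. Since $\av{\xi\theta^\infty}=-\frac12$, the identity in \eqref{flux} gives
\begin{equation}\label{avL}
\sum_i\mu_i\Lambda_i=\tfrac12\Lambda .
\end{equation}
For $v\in V_2$ we use the notation
\[
U=\|v\|_V,\qquad S=N^{-1}\|Av\|,\qquad E=(US)^{1/2}+S .
\]

\begin{lemma}\label{corr}
We have $\|K_i\|_{H\to V'}\leqslant CN^{1/2}$ and $\|K_i\|_{V\to H}\leqslant C$. For $v\in V_2$,
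\begin{gather}
N^{-1}\|K_iv\|_V+\|(K_j-K_i)v-(\rho_j-\rho_i)Lv\|\leqslant CE,\label{K1}\\
\|N\xi_iLv+N(QK)_iv-\nu N^{-1}K_iAv+\xi_iK_iLv-\Lambda_iv\|_{V'}\leqslant CE .\label{K2}
\end{gather}
For $u\in V\cap W^1_4$ and $\varphi\in V$,
\begin{equation}\label{K3}
|\langle K_iB(u),\varphi\rangle|\leqslant C\|\curl u\|_4\big(\|u\|_4\|\varphi\|_V+\|u\cdot\nabla\delta\|_{H^1}\|\varphi\|_4\big).
\end{equation}
\end{lemma}

\begin{proof}
The trace inequality on the curves parallel to $\Gamma$ gives $\|e_NF\|^2\leqslant CN^{-1}\|F\|\|F\|_{H^1}$. In particular
\[
\|e_N\omega\|+N^{-1}\|\omega\|_{H^1}\leqslant CE .
\]
The operator bounds and \eqref{K1} follow from these inequalities and the pointwise bounds on $\theta$.

Tested with $\varphi$, the first four terms in \eqref{K2} give
\[
N(\omega,(Q\theta-\xi)\phi)-\nu N^{-1}(\nabla\omega,\nabla(\theta\phi))+\xi(\omega,\sigma\cdot\nabla(\theta\phi)).
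\]
Since $\omega=\gamma v_\tau$ on $\Gamma$, we have
\[
-(\nabla\omega,\nabla(\theta\phi))=(\omega,\phi\Delta\theta)+N\int_\Gamma\gamma v_\tau\phi\,\Theta'(0,a)+(\omega\nabla\theta-\theta\nabla\omega,\nabla\phi).
\]
The last product is bounded by $CNE\|\varphi\|_V$, so \eqref{cancel} gives \eqref{K2}.

Finally, $\langle K_iB(u),\varphi\rangle=-(\curl u,u\cdot\nabla(\theta_i\phi))$ and $|u\cdot\nabla\theta|\leqslant C(|u|+|u\cdot\nabla\delta|/\delta)$. Hardy's inequality for $u\cdot\nabla\delta\in H^1_0$ gives \eqref{K3}.
\end{proof}

For the rest of this section we assume $ag\equiv0$, and $v$ is the solution of \eqref{v}. The corrected state is
\[
w=v+N^{-1}(K_Xv+\rho_Xf).
\]
By \eqref{v}, \eqref{K2} and $Q\rho=-\xi$, it satisfies
\begin{equation}\label{w}
dw=\mathcal D\,dt+(1+N^{-1}K_X)G\,dW+d\mathcal J,
\end{equation}
where
\begin{equation}\label{D}
\mathcal D=-\nu Av-B(u)+\Lambda_Xv+\xi_XK_Xf+N^{-1}\rho_Xf'-N^{-1}K_XB(u)+O_{V'}(E).
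\end{equation}
The compensated jump martingale $\mathcal J$ jumps by $N^{-1}[(K_j-K_i)v+(\rho_j-\rho_i)f]$ when the chain passes from $i$ to $j$, which happens at rate $N^2Q_{ij}$. By Lemma \ref{stokes},
\begin{equation}\label{f}
f'=\nu\eta_NL\g+(Lz')*\eta_N,\qquad\langle K_if,\varphi\rangle=(\varrho\curl f,\theta_i\phi/\varrho).
\end{equation}
Hence $N^{-1}\|f'\|_{V'}\leqslant C$ and, by \eqref{hardy}, $\|K_if\|_{V'}\leqslant C[Z]$.

\begin{lemma}\label{unif}
Let $ag\equiv0$. Then $\sup_{t\leqslant T}\|v\|^2+\int_0^TU^2dt$ is bounded in probability, uniformly in $N$. Moreover, for every $\varphi\in V$,
\begin{equation}\label{small}
\int_0^T\big(E^2+N^{-1}|\langle K_XB(u),\varphi\rangle|\big)\,dt\to0\quad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $R_0\geqslant1$ and $R>1+\|u_0\|_V+\|u_0\|$. Let $T_N$ be the first time at which
\[
[Z]\geqslant R_0,\qquad\text{or}\qquad\|v\|^2+N^{-2}U^2\geqslant R^2,\qquad\text{or \eqref{eps} fails},
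\]
with $T_N=T$ if there is no such time. We work on $[0,T_N]$, with $N$ large depending on $R_0$ and $R$. Constants $C_0$ may depend on $R_0$ but not on $R$, and constants $C_*$ may depend on both. Put $Y=1+U+E$. We denote by $\mathcal R$ any term bounded by $C_*(E+\eps Y)Y$.

\textit{Step 1. Energy of the corrected state.} By Lemma \ref{corr},
\begin{equation}\label{wv}
\|w-v\|\leqslant CN^{-1}(U+R_0),\qquad\|w-v\|_V\leqslant C(E+\eps).
\end{equation}
Consequently
\[
\|w\|\leqslant C_*,\qquad\|w\|_V+\|w\|_4^2\leqslant C_*Y,\qquad\|u\|_4^2+\|u\cdot\nabla\delta\|_{H^1}\leqslant C_*(1+U).
\]
Also $N^{-1}\|\curl u\|_4\leqslant C(US/N)^{1/2}+C\eps$ and $1+U\leqslant2RN$. Therefore
\[
N^{-1}\|\curl u\|_4(1+U)^{1/2}\leqslant C_*(E+\eps Y).
\]
With \eqref{K3}, this gives, for each fixed $\varphi\in V$,
\begin{equation}\label{NB}
N^{-1}\|B(u)\|\leqslant C_*(E+\eps Y),\qquad N^{-1}\big(|\langle K_XB(u),w\rangle|+|\langle K_XB(u),\varphi\rangle|\big)=\mathcal R .
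\end{equation}

By \eqref{wv}, we may replace $w$ by $v$ in all the other terms of $\langle\mathcal D,w\rangle$, with an error $\mathcal R$. The convective term then satisfies
\[
2|\langle B(u),v\rangle|=2|((u\cdot\nabla)v,Z)|\leqslant\tfrac\nu8U^2+C_0(1+\|v\|^2),
\]
and the two terms containing $f$ are bounded by $C_0U$. By \eqref{K1}, the squared jumps contribute
\[
q_X\|Lv+f\|^2+\mathcal R\leqslant q_X\|Lv\|^2+C_0(1+U)+\mathcal R
\]
to $\drift\|w\|^2$. By \eqref{G}, the Wiener term contributes at most $C_0(1+\|v\|^2)+\mathcal R$. Hence
\begin{equation}\label{st1}
\drift\|w\|^2\leqslant-\tfrac74\nu U^2+\mathfrak r_X(v)+C_0(1+\|v\|^2)+\mathcal R,
\end{equation}
where $\mathfrak r_i(v)=2\langle\Lambda_iv,v\rangle+q_i\|Lv\|^2$.

\textit{Step 2. Averaging of the quadratic forms.} The forms $\mathfrak r_i$ are bounded on $V$, but they need not be small compared with $\nu U^2$. Their average is, because \eqref{avL} and \eqref{coer} give
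\[
\av{\mathfrak r}(v)=\langle\Lambda v,v\rangle+\|Lv\|^2\leqslant C\|v\|U .
\]
Take bounded quadratic forms $\mathfrak s_i$ on $V$ with $Q\mathfrak s=\av{\mathfrak r}-\mathfrak r$. Let $\Pi$ be the spectral projection of $A$ onto $[0,N^2]$. Then $\|v-\Pi v\|_V\leqslant S$ and $\|\Pi F\|_V\leqslant N\|F\|$. By \eqref{NB} and $\|Lv\|_V\leqslant C\|Av\|$, the $dt$-coefficient in the equation for $\Pi v$ is bounded in $V$ by
\[
CN\big(\|Av\|+\|B(u)\|+\|f\|_V\big)\leqslant C_*N^2(E+\eps Y).
\]
Since also $N^{-2}\|G\|_V^2\leqslant C\eps^2Y^2$, we obtain
\[
\drift\big(N^{-2}\mathfrak s_X(\Pi v)\big)=\av{\mathfrak r}(v)-\mathfrak r_X(v)+\mathcal R .
\]
We add this to \eqref{st1}. For large $N$, Young's inequality gives $\mathcal R\leqslant\frac\nu4U^2+1+C_*S^2$. Thus
\begin{equation}\label{st2}
\drift\big(\|w\|^2+N^{-2}\mathfrak s_X(\Pi v)\big)\leqslant-\tfrac54\nu U^2+C_0(1+\|v\|^2)+C_*S^2 .
\end{equation}

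\textit{Step 3. Absorption of the high frequencies.} In \eqref{itoV} we use \eqref{ens}, \eqref{BB} and $|(f,Av)|\leqslant\eps NU$. Since $N^{-1}\leqslant\eps$, this gives
\begin{equation}\label{st3}
\drift(N^{-2}U^2)\leqslant-\nu S^2+C_*\eps(1+U^2).
\end{equation}
Consider the functional
\[
\mathcal F=1+\|w\|^2+N^{-2}\mathfrak s_X(\Pi v)+\ell N^{-2}U^2 .
\]
We choose first $\ell=\ell(R_0,R)$ and then $N$ large. By \eqref{wv}, \eqref{st2} and \eqref{st3},
\[
\mathcal F\geqslant\tfrac12(1+\|v\|^2+N^{-2}U^2),\qquad\mathcal F(0)\leqslant2+\|u_0\|^2,\qquad\drift\mathcal F\leqslant-\nu U^2+C_0\mathcal F .
\]
The constant $C_0$ does not depend on $R$. Localization and Gronwall's lemma give
\[
\mathbb E\,\mathcal F(T_N)+\nu\,\mathbb E\int_0^{T_N}U^2dt\leqslant C_0 .
\]
Then \eqref{st3} shows that $\mathbb E\int_0^{T_N}S^2dt\to0$. Hence $\mathbb E\int_0^{T_N}(E^2+|\mathcal R|)\,dt\to0$. Finally,
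\[
\limsup_{N\to\infty}\mathbb P(T_N<T)\leqslant\sup_N\mathbb P\big(\sup_t[Z_N]\geqslant R_0\big)+2C_0R^{-2}.
\]
The right-hand side becomes arbitrarily small if we choose first $R_0$ and then $R$ large. In view of \eqref{NB}, the lemma follows.
\end{proof}

\section{Solution to the white-noise problem}\label{s5}

We can now answer the question $(\mathcal W)$.

\begin{theorem}\label{main}
Let $\Gamma\in C^\infty$ and $\nu,\alpha,T>0$. Assume \eqref{ab} and \eqref{G}, and let $\eta_N$ be the signal \eqref{eta}. Let $y_N=u_N+\eta_N\sigma$ be the solution of \eqref{NS}, and let $g$ be given by \eqref{g}.

\textup{(A)} If $ag\equiv0$, then \eqref{lim} has a unique solution $u$ in the sense of Definition \ref{def}, and it is adapted to $(\beta,W)$. The triple $(u_N,\beta_N,W)$ converges in law to $(u,\beta,W)$ in
\[
\big(L_2(0,T;H)\cap C([0,T];V')\big)\times C([0,T];\mathbb R^{1+m}).
\]
In particular $y_N\to u+\dot\beta\sigma$ in law in $H^{-1}(0,T;L_2(\OO))$.

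\textup{(B)} If $ag\not\equiv0$, then $\int_0^{t_0}\|u_N\|^2dt\to\infty$ in probability, for every $t_0\in(0,T]$.
\end{theorem}

\begin{proof}[Proof of \textup{(A)}]
\textit{Step 1. Tightness.} Fix a smooth $\varphi\in V$. We write $o(1)$ for terms that tend to $0$ in probability, uniformly in $t$. By Lemmas \ref{corr} and \ref{unif}, both $(w-v,\varphi)$ and $N^{-1}\int_0^t(K_XG,\varphi)\,dW$ are $o(1)$. By \eqref{K1}, the local martingale $(\mathcal J,\varphi)-\int_0^t(Lv+f,\varphi)\,dM_N$ has bracket at most $C\int_0^tE^2ds$, so it is $o(1)$ too. Therefore \eqref{w}, \eqref{D} and \eqref{small} give
\begin{align}
(v(t)-u_0,\varphi)&=\int_0^t\big\langle-\nu Av-B(u)+\Lambda_Xv+\xi_XK_Xf+N^{-1}\rho_Xf',\varphi\big\rangle\,ds\notag\\
&\quad+\int_0^t(Lv+f,\varphi)\,dM_N+\int_0^t(G,\varphi)\,dW+o(1).\label{pre}
\end{align}
The first integrand is bounded in probability in $L_2(0,T)$. By \eqref{coer}, the other two are bounded in probability in $L_4(0,T)$. Aldous' criterion shows that the continuous processes $(v_N,\varphi)$ are tight in $C([0,T])$.

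Let $\varphi$ run through the eigenfunctions of $A$. Since $H\subset V'$ is compact and $\|v\|^2\leqslant\|v\|_{V'}\|v\|_V$, Lemma \ref{unif} implies that $v_N$ is tight in $C([0,T];V')\cap L_2(0,T;H)$.

\textit{Step 2. Averaging.} We apply Lemma \ref{signal}(i) to the three oscillating terms in \eqref{pre}.

The functional $v\mapsto\langle\Lambda_iv,\varphi\rangle$ can be approximated in $V'$ by smooth fields, with an error controlled by $\int_0^TU\,dt$. By Step 1 and \eqref{avL}, we may therefore replace $\Lambda_X$ by $\frac12\Lambda$.

By \eqref{hardy} and dominated convergence, $\theta_i\phi/\varrho\to\theta_i^\infty\phi/\varrho$ in $L_2$. Moreover, $\varrho\curl f$ is tight in $C([0,T];L_2)$ and $\av{\xi\theta^\infty}=-\frac12$. By \eqref{f}, we may replace $\xi_XK_Xf$ by $\frac12L^2Z_N$.

Finally, \eqref{f} and Lemma \ref{signal}(iii) give $N^{-1}\rho_Xf'=\nu(\rho\xi)_XL\g+o(1)$. We may replace this term by $\frac\nu2L\g$.

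Thus $v_N$ satisfies \eqref{ito} tested with $\varphi$, with $(Z_N,M_N)$ in place of $(Z,\beta)$, up to an error $o(1)$.

\textit{Step 3. Passage to the limit.} Along a subsequence, $(v_N,\beta_N,W)$ converges in law to some $(v,\beta,W)$. Jointly with it, $M_N\to\beta$ and $Z_N\to Z=\mathcal S\beta$ in $C([0,T];\mathcal Z)$. By lower semicontinuity, $v\in L_\infty(0,T;H)\cap L_2(0,T;V)$ almost surely. The martingales $M_N$ and $W$ are independent and bounded in $L_2(\Omega)$, and $v_N$ is adapted. Hence $(\beta,W)$ is a Wiener process for the filtration generated by $(v,\beta,W)$.

The convective term converges because $u_N$ converges in $L_2(0,T;H)$. The terms with $A$ and $\Lambda$ converge by the approximation of functionals used in Step 2. By \eqref{coer} and \eqref{G}, both stochastic integrands converge in $L_2(0,T)$.

To pass to the limit in the stochastic integrals, we replace each integrand, extended by zero to negative times, by its average over $(t-t_1,t)$. The new integrals converge, as an integration by parts shows. The brackets of $M_N$ and $W$ have bounded densities. By Lenglart's inequality, the error therefore tends to $0$ in probability as $t_1\to0$, uniformly in $N$.

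Hence $v$ satisfies \eqref{ito}, and it is continuous in $H$ by \cite[Theorem 4.2.5]{LR}. By Lemma \ref{uniq} and the Yamada-Watanabe theorem \cite{K}, the solution is adapted to $(\beta,W)$ and its joint law with $(\beta,W)$ is unique. So the whole sequence converges.
\end{proof}

\begin{proof}[Proof of \textup{(B)}]
Fix $R>0$. Let $T_N$ be the first time at which $\int_0^t(\|u\|^2+\|v\|^2)\,ds\geqslant R$ or $\|Z\|_{W^1_4}\geqslant\eps N$, with $T_N=t_0$ if there is no such time before $t_0$. The processes $Z_N$ are bounded in probability in $C([0,T];H)$, and \eqref{eps} holds with probability tending to $1$. It is therefore enough to prove that $\mathbb P(T_N=t_0)\to0$.

\textit{Step 1. A bound on the gradient.} On $[0,T_N]$, inequality \eqref{crude} reads
\[
\drift U^2\leqslant-\nu\|Av\|^2+C(1+\|v\|^2)(U^2+\eps^2N^4).
\]
Using the weight $\exp(-C\int_0^t(1+\|v\|^2)\,ds)$, we get $\mathbb E\int_0^{T_N}\|Av\|^2dt\leqslant C_R\eps^2N^4$. Since $U^2\leqslant\|v\|\|Av\|$, it follows that
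\begin{equation}\label{grad}
\mathbb E\int_0^{T_N}\|u\|_V^2\,dt\leqslant C_R\,\eps N^2 .
\end{equation}

\textit{Step 2. The mean wall stress.} Take a smooth $\varphi\in V$ with $\varphi_\tau=ag$. The fields
\[
\varphi_i=\varphi-N^{-1}\nabla^\perp(\theta_i\phi)
\]
are smooth, belong to $V$, and are uniformly bounded in $\overline\OO$. On $\Gamma$ we have $\varphi_i\cdot\tau=ag\,(1+a\Theta_i'(0,a))$. Put $\Phi=(u,\varphi_X)$. Equations \eqref{u} and \eqref{V} give
\[
\drift\Phi=NF_X+(\curl u,\Xi_X)+O\big((1+\|u\|)\|u\|_V\big),
\]
where $F_i=\nu\xi_i\langle\g,\varphi_i\rangle$ does not depend on $N$, and
\[
\Xi=N(Q\theta-\xi)\phi+\nu N^{-1}\Delta(\theta\phi)+\xi\,\sigma\cdot\nabla(\theta\phi).
\]
By \eqref{cancel}, $\Xi$ is uniformly bounded. By \eqref{flux},
\begin{equation}\label{stress}
\av F=-\int_\Gamma\mathfrak m(a)\,a^2g^2<0 .
\end{equation}
The jumps of $\Phi$ are $N^{-1}(\curl u,(\theta_j-\theta_i)\phi)$. So the bracket of its martingale part is at most $C\int_0^t(1+\|u\|_V^2)\,ds$. From \eqref{grad} and Lemma \ref{signal}(i) we conclude that
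\[
\sup_{t\leqslant T_N}\big|N^{-1}\Phi(t)-\av F\,t\big|\to0\quad\text{in probability.}
\]
On the other hand, $|\Phi|\leqslant C\|u\|$, so $\int_0^{T_N}N^{-2}\Phi^2dt\leqslant CRN^{-2}$. By \eqref{stress}, these two facts force $\mathbb P(T_N=t_0)\to0$.
\end{proof}

\begin{remark}
Explicitly, $g=b-2\partial_\tau a+\gamma\,\partial_\tau h$. Every flux $a$ can therefore be compensated by a stress $b$ supported in any prescribed neighbourhood of $\operatorname{supp}a$. In particular, case \textup{(A)} includes devices that act on a small arc only.

In a disc of radius $r$ the compensation cannot be omitted. Indeed, $ag\equiv0$ implies $g\,\partial_\tau a\equiv0$. If $b=0$, then $-g$ is obtained from $\partial_\tau a$ by the Fourier multiplier $2+(\alpha r-2)/|k|$, which is positive for all $k\in\mathbb Z\setminus\{0\}$. Hence $\int_\Gamma g\,\partial_\tau a<0$ unless $a\equiv0$, and case \textup{(B)} applies.
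\end{remark}

\section{Conclusion and discussion}

For one device with smooth profiles, driven by a finite-state Markov signal, and for data satisfying \eqref{G}, we have determined when injection and suction through a Navier-slip wall has a white-noise limit. The only obstruction is the mean wall stress $-N\mathfrak m(a)\,ag$ detected in \eqref{stress}. Its coefficient depends on the chain. For the two-state valve, \eqref{ode} can be solved explicitly and $\mathfrak m(a)=\frac12\sqrt{a^2+2\nu}$. The condition for convergence and the limit itself are the same for all chains.

For $a\equiv0$, the limit equation is of the kind solved in \cite{AL}, where much rougher profiles are allowed. The new case is $a\not\equiv0$, in which the boundary noise acts multiplicatively on the whole fluid. Transport noise has been obtained as a limit of fast or smoothed advection in \cite{HLN,DP,DHM}. It is postulated in the equations in \cite{Go}, with Navier conditions, and in \cite{GS}, where it has a normal component at impermeable walls. In Theorem \ref{main} it is produced by the boundary data. Divergent boundary terms also occur for singular parabolic equations, where Gerencs\'er and Hairer \cite{GH} remove them by deterministic counterterms.

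We have not decided whether such a counterterm in the tangential stress can restore convergence when $ag\not\equiv0$. Nor have we treated several independent signals, Gaussian approximations of white noise, or the rate of divergence. When $ag\equiv0$, equation \eqref{lim} provides a state equation on which tracking problems like that of \cite{CC} can be posed for a device with white uncertainty.

\end{document}
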